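# A SPECTRAL CONDITION FOR SOLVING 0-1 QUADRATIC PROGRAMMING PROBLEMS BY EXTENDED CANONICAL DUALITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Lu, Wang, Xing and Fang gave a global optimality condition for 0-1 quadratic programming, and an algorithm that exploits it when the dual matrix lies in a computable cone. We show that this cone assumption can be replaced by a spectral one. If their condition holds and the \(p\) smallest eigenvalues of the Lagrangian Hessian have a positive sum, then there are fewer than \(2^p\) optimal solutions. All of them can be computed in time \(2^{O(p)}\) times a polynomial in the input length, without knowing the multiplier. The algorithm comes from a more general theorem which, after an explicit perturbation of the objective, also covers the sub-class solved by those authors. Under the Exponential Time Hypothesis, the factor \(2^{O(p)}\) cannot be replaced by \(2^{o(p)}\). We also prove that the problem remains NP-hard under their condition when the Hessian is invertible and has exactly two negative eigenvalues.

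## 1. Introduction.

This paper concerns the 0-1 quadratic integer programming problem

\[
\min\ F(x)=\tfrac12x^TQx+c^Tx\qquad\text{s.t.}\quad x\in\{0,1\}^n, \tag{QIP}
\]

with a rational symmetric matrix \(Q\) and a rational vector \(c\). Its Lagrangian function is

\[
L(x,\lambda)=F(x)+\sum_{i=1}^n\lambda_i(x_i^2-x_i).
\]

The Hessian of \(L\) in \(x\) is \(Q+2\Lambda\), where \(\Lambda=\mathrm{Diag}(\lambda)\).

Since QIP is NP-hard, much work has gone into finding solvable sub-classes. One is the fixed-rank class of Allemand et al. [1]. Others are described by the multiplier \(\lambda^*\) that makes an optimal solution \(x^*\) a stationary point of \(L\). Fang et al. [8] solved the case \(Q+2\Lambda^*\succ0\). The semidefinite case was studied by Sun et al. [20] and recently, for max-cut, by Bhardwaj, Chen and Narayanan [4]. There the optimal solutions are the binary points of an affine space, and they can be listed in time exponential in the nullity of the Hessian.

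Lu, Wang, Xing and Fang [16] admitted indefinite Hessians. Their Extended Global Optimality Condition asks only that \(x^*\) minimize \(L(\cdot,\lambda^*)\) over \([0,1]^n\). To obtain an algorithm, they assume in addition that a computable cone certifies this fact and that a pseudoinverse formula yields a binary point. The approach was carried over to quadratic constraints in [15].

A separate line of work exploits a small number of negative eigenvalues of a given matrix. It leads to approximation algorithms, such as those of Vavasis [21] and those for low threshold rank [2, 3, 10]. Exact quadratic programming is NP-hard with one negative eigenvalue [19], and testing copositivity is co-NP-complete with two [5].

We obtain an exact algorithm from a spectral assumption on the unknown matrix \(Q+2\Lambda^*\). Suppose that the Extended Global Optimality Condition holds and that the \(p\) smallest eigenvalues of this matrix have a positive sum. Then all optimal solutions can be found in time \(2^{O(p)}\) times a polynomial (Theorem 4.3), which is polynomial time for \(p=O(\log n)\). The positive definite case is \(p=1\), and the semidefinite case with nullity \(k<n\) is covered by \(p=k+1\). Neither invertibility of the Hessian nor strictness of the minimum is required.

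The algorithm comes from Theorem 4.2, which also allows a conic term and a duality gap. After a perturbation of the objective, its case \(p=1\) covers the sub-class of [16] for every computable cone (Theorem 4.4). We have not found these sub-classes in the literature.

Our proof uses the idea of Vavasis [21] of placing a grid on the nonconvex directions. It also uses the convexity of eigenvalue sums, due to Fan [7], which allows a search for the multiplier by the ellipsoid method. A single grid fine enough to determine the solution would have \(n^{O(p)}\) points. We use coarse grids on shrinking Hamming balls instead, and a new counting lemma bounds the number of balls independently of \(n\).

Section 2 recalls the results of [16] and states the spectral condition. Section 3 contains the counting and localization lemmas. The algorithm, the main theorems and two examples are in Section 4. Section 5 gives two hardness results, and Section 6 concludes.

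## 2. Extended canonical duality and a spectral condition.

We write \(\mathcal S_n\) and \(\mathcal N_n\) for the cones of positive semidefinite and of entrywise nonnegative symmetric matrices of order \(n\), and \(A\cdot B=\operatorname{tr}(A^TB)\). For a symmetric \(A\), the matrix \(A_+\) is obtained by replacing its negative eigenvalues by zero, \(A^\dagger\) is its pseudoinverse, and \(\sigma_p(A)\) is the sum of its \(p\) smallest eigenvalues. The all-ones vector is \(e\), the unit vectors are \(e_i\), and \(\|\cdot\|\) is the Euclidean norm.

The optimal value of QIP is \(V\), and the length of the input is \(\langle F\rangle\). Running times count bit operations, and the constants in \(O(\cdot)\) are absolute.

A quadratic function
\[
g(x)=\begin{bmatrix}1\\x\end{bmatrix}^TG\begin{bmatrix}1\\x\end{bmatrix}
\]
is identified with the symmetric matrix \(G\), and \(H(g)\) denotes half of its Hessian. The cone of quadratic functions that are nonnegative on \([0,1]^n\) is \(D_{n+1}\). In this notation, the condition of [16] reads as follows.

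**Extended Global Optimality Condition.** *There are \(x^*\in\{0,1\}^n\) and \(\lambda^*\in\mathbb R^n\) such that*
\[
(Q+2\Lambda^*)x^*+c-\lambda^*=0\qquad\text{and}\qquad L(\cdot,\lambda^*)-F(x^*)\in D_{n+1}.
\]

The first equation gives
\[
\lambda_i^*=(1-2x_i^*)[Qx^*+c]_i,\qquad L(x^*+d,\lambda^*)-F(x^*)=\tfrac12d^T(Q+2\Lambda^*)d. \tag{1}
\]

**Theorem 2.1** ([16, Theorems 3.4, 4.2 and 4.3]). *Under this condition, \(x^*\) is optimal. Suppose also that \(L(\cdot,\lambda^*)-F(x^*)\) lies in a cone \(C\subseteq D_{n+1}\) and that \(-(Q+2\Lambda^*)^\dagger(c-\lambda^*)\) is binary. Then an optimal solution is obtained by solving two conic programs over \(C\).*

We give computability the following precise meaning.

**Definition 2.2.** A closed convex cone \(C\supseteq\mathcal S_{n+1}\) of quadratic functions that are nonnegative on \(\{0,1\}^n\) is *computable* if there is a polynomial-time procedure of the following kind. Given rational \(G\) and \(\varepsilon>0\), it either asserts correctly that \(G+\varepsilon I\in C\), or returns a rational \(W\) with \(W\cdot G<0\le W\cdot G'\) for all \(G'\in C\).

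The cones \(\mathcal S_{n+1}\) and \(\mathcal S_{n+1}+\mathcal N_{n+1}\) used in [16] are computable. One minimizes \(W\cdot G\), to accuracy \(\varepsilon\), over the matrices of trace one in the dual cone.

Fix a computable cone \(C\), an integer \(p\ge1\) and a rational number \(s\ge0\).

**Spectral Condition.** *There are \(\lambda\in\mathbb R^n\), \(g\in C\) and \(\delta>0\) such that \(h=L(\cdot,\lambda)-g\) satisfies*
\[
\operatorname{tr}\big(I-H(h)/\delta\big)_+\le p\qquad\text{and}\qquad h(x)\ge V-s\delta\quad\text{for all }x\in[0,1]^n. \tag{2}
\]

We call \((\lambda,g,\delta)\) a *\((p,s)\)-certificate*. For a positive integer \(\ell\), it has *size at most \(\ell\)* if \(\delta\), \(1/\delta\) and the absolute values of all entries of \(\lambda\) and \(g\) are at most \(2^\ell\). A certificate need not be rational, and \(\lambda\) need not be the multiplier of a binary point.

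**Lemma 2.3.** *Suppose that the Extended Global Optimality Condition holds and that \(\sigma_p(Q+2\Lambda^*)>0\) for some \(p\le n\). Then there is a \((p,0)\)-certificate \((\lambda^*,0,\delta)\) of size polynomial in \(\langle F\rangle\), for which the trace inequality in (2) is strict.*

**Proof.** Let \(\mu_1\le\dots\le\mu_n\) be the eigenvalues of \(H=\frac12(Q+2\Lambda^*)\), and put \(\delta=\mu_p>0\). Then
\[
\operatorname{tr}(I-H/\delta)_+=p-\sigma_p(H)/\delta<p.
\]
Moreover \(L(\cdot,\lambda^*)\ge F(x^*)=V\) on \([0,1]^n\). By (1), \(\lambda^*\) and \(H\) are rational of polynomial length. Cauchy's bounds for the nonzero roots of the characteristic polynomial give the required bounds on \(\delta\) and \(1/\delta\). \(\square\)

## 3. Counting and localizing binary points.

An affine space of dimension \(k\) contains at most \(2^k\) binary points (see [17]). This is the case of the next lemma in which \(B\) is an orthogonal projection. The proof establishes an inequality of Brascamp–Lieb type on \(X\).

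**Lemma 3.1.** *Let \(B\succeq0\) and \(X\subseteq\{0,1\}^n\). If*
\[
\|x-y\|^2\le(x-y)^TB(x-y)\qquad\text{for all }x,y\in X,
\]
*then \(|X|\le2^{\operatorname{tr}B}\).*

**Proof.** Fix numbers \(b_i>B_{ii}\). For \(q\in[0,1]^n\), put
\[
\pi_q(x)=\prod_{i:\,x_i=1}q_i^{b_i}\prod_{i:\,x_i=0}(1-q_i)^{b_i},\qquad\Phi(q)=\sum_{x\in X}\pi_q(x).
\]
We claim that \(\Phi\le1\). Suppose instead that a maximizer \(q\) has \(\Phi(q)>1\). Let \(\xi\) be a random point of \(X\) with law \(\pi_q/\Phi(q)\) and covariance matrix \(\Gamma\). Since \(\pi_q\le1\), the point \(\xi\) takes at least two values, so \(\operatorname{tr}\Gamma>0\).

Let \(J=\{i:0<q_i<1\}\). For \(i\notin J\) we have \(\xi_i=q_i\) almost surely, so row \(i\) of \(\Gamma\) vanishes. For \(i\in J\), write \(q_i=\exp(\theta_i)/(1+\exp\theta_i)\). Then
\[
\log\Phi=\log\sum_x\exp\Big(\sum_{i\in J}b_i\theta_ix_i\Big)-\sum_{i\in J}b_i\log(1+\exp\theta_i),
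\]
where \(x\) runs over the points of \(X\) that agree with \(q\) outside \(J\).

The first-order condition in \(\theta\) gives \(\mathbb E\xi_i=q_i\), and hence \(\Gamma_{ii}=q_i(1-q_i)\). The second-order condition gives \((b_ib_j\Gamma_{ij})\preceq\mathrm{Diag}(b_i\Gamma_{ii})\), that is, \(\Gamma\preceq\mathrm{Diag}(\Gamma_{ii}/b_i)\). Therefore
\[
B\cdot\Gamma\le\sum_i\frac{B_{ii}}{b_i}\Gamma_{ii}<\operatorname{tr}\Gamma.
\]
However, \(2\Gamma=\mathbb E(\xi-\xi')(\xi-\xi')^T\) for an independent copy \(\xi'\), so the hypothesis gives \(\operatorname{tr}\Gamma\le B\cdot\Gamma\). This contradiction proves the claim.

Taking \(q=e/2\) gives \(|X|\le2^{\sum b_i}\). Now let each \(b_i\) decrease to \(B_{ii}\). \(\square\)

From now on \(\eta=2^{-13}\). The next lemma supplies the grid.

**Lemma 3.2.** *Let \(H\) be symmetric with \(\operatorname{tr}(I-H)_+\le p+2\), and let \(r>0\). There are a matrix \(U\in\mathbb R^{n\times m}\) and a set \(Z\subset\mathbb R^m\) of at most \(2^{O(p)}\) points such that*

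*(a) \(H+UU^T\succeq\frac12I\) and \(\operatorname{tr}UU^T\le p+3\);*

*(b) whenever \(\|w\|^2\le r\), some \(z\in Z\) satisfies \(\|U^Tw-z\|^2\le\eta r\).*

*If \(H\) and \(r\) are rational, then rational \(U\) and \(Z\) can be computed in time \(2^{O(p)}\) times a polynomial in their length.*

**Proof.** Let \(u_j\) be orthonormal eigenvectors of \(H\) with eigenvalues \(\mu_j\). Choose an index set that contains every \(j\) with \(\mu_j\le2/3\) and no \(j\) with \(\mu_j>3/4\). It has \(m\le4(p+2)\) elements. The case \(m=0\) is trivial.

Let \(U_0\) have the columns \(\sqrt{1-\mu_j}\,u_j\) for these indices. Then \(H+U_0U_0^T\succeq\frac23I\) and \(\operatorname{tr}U_0U_0^T\le p+2\). The Cauchy–Schwarz inequality gives \(\|U_0^Tw\|_1\le\sqrt{p+2}\,\|w\|\). Hence a rational approximation \(U\) of \(U_0\), correct to polynomially many digits, satisfies (a) and
\[
\|U^Tw\|_1\le\sqrt{p+3}\,\|w\|.
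\]
For rational \(H\), such approximations of eigenvalues and eigenvectors are computable in polynomial time [18].

Take a rational \(\gamma>0\) with \(\eta r/m\le\gamma^2\le4\eta r/m\). For \(\|w\|^2\le r\), round \(U^Tw\) to a nearest point \(\gamma k\) with \(k\in\mathbb Z^m\). The squared error is at most \(m\gamma^2/4\le\eta r\), and
\[
\|k\|_1\le K:=\Big\lceil m/2+\sqrt{(p+3)m/\eta}\,\Big\rceil=O(p).
\]
So we may take \(Z=\{\gamma k:k\in\mathbb Z^m,\ \|k\|_1\le K\}\). This set has at most \(2^m\binom{K+m}{m}\le2^{K+2m}\) points. \(\square\)

For \(a\in\{0,1\}^n\) and \(r>0\), define the ball
\[
P(a,r)=\{x\in[0,1]^n:\|x-a\|_1\le r\}.
\]
Since \(a\) is binary, this is a polytope given by \(2n+1\) linear inequalities. Its points satisfy \(\|x-a\|^2\le r\).

A certificate with \(\delta=1\) is called *normalized*. We denote it by \((\bar\lambda,\bar g,1)\) and put \(\bar h=L(\cdot,\bar\lambda)-\bar g\). The function \(\bar h\) can be small on only a few well separated balls.

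**Lemma 3.3.** *There is an absolute constant \(\kappa\) with the following property. Let \(\bar h\) come from a normalized \((p,s)\)-certificate, and let \(r>0\) satisfy \(r\ge2s\). Suppose that the points of \(A\subseteq\{0,1\}^n\) have pairwise Hamming distances greater than \(100r\). Suppose also that for each \(a\in A\) there is \(w_a\in P(a,r)\) with \(\bar h(w_a)\le V+r/2\). Then \(|A|\le2^{\kappa p}\).*

**Proof.** Apply Lemma 3.2 to \(H=H(\bar h)\) and \(r\). Assign to each \(a\in A\) a point of \(Z\) within distance \(\sqrt{\eta r}\) of \(U^T(w_a-a)\). This divides \(A\) into at most \(2^{O(p)}\) classes.

Let \(a\ne a'\) belong to one class, and put \(d=a-a'\) and \(v=w_a-w_{a'}\). Then
\[
\|d-v\|\le2\sqrt r,\qquad\|U^T(d-v)\|\le2\sqrt{\eta r}.
\]
By (2),
\[
V-s\le\bar h\Big(\frac{w_a+w_{a'}}2\Big)=\frac{\bar h(w_a)+\bar h(w_{a'})}2-\frac14v^THv.
\]
Thus \(v^THv\le4s+2r\le4r\), and Lemma 3.2(a) gives \(\|v\|^2\le2\|U^Tv\|^2+8r\). Consequently
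\[
\|d\|\le\sqrt2\,\|U^Td\|+\big(2+\sqrt8+\sqrt{8\eta}\big)\sqrt r\le\sqrt2\,\|U^Td\|+5\sqrt r.
\]
As \(\|d\|>10\sqrt r\), it follows that \(\|d\|^2\le8\|U^Td\|^2\). By Lemma 3.1 with \(B=8UU^T\), each class has at most \(2^{8(p+3)}\) points. \(\square\)

The algorithm does not know \(\bar h\). The next lemma finds a substitute for it on a given ball.

**Lemma 3.4.** *Given \(p\) and \(\ell\), there is a procedure \(\mathrm{TEST}(a,r,\theta)\), for binary \(a\) and rational \(r>0\) and \(\theta\), with the following properties.*

*(a) It runs in time \(2^{O(p)}\) times a polynomial in \(\langle F\rangle\), \(\ell\) and the lengths of \(r\) and \(\theta\).*

*(b) It either fails, or returns a nonempty set \(Y\subset P(a,r)\) of at most \(2^{O(p)}\) points such that*
\[
F(x)\ge\theta-2\eta r+\tfrac12\min_{y\in Y}\|x-y\|^2\qquad\text{for all binary }x\in P(a,r). \tag{3}
\]

*(c) It does not fail if some normalized \((p,s)\)-certificate of size at most \(\ell\) has \(\bar h\ge\theta\) on \(P(a,r)\).*

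**Proof.** Write \(P=P(a,r)\). Let \(\mathcal K\) be the set of pairs \((\lambda,g)\), with entries bounded in absolute value by \(2^\ell+1\), for which \(h=L(\cdot,\lambda)-g\) satisfies
\[
g\in C,\qquad\operatorname{tr}(I-H(h))_+\le p+1,\qquad h\ge\theta-\eta r/2\ \text{ on }P.
\]
This set is convex, because \(h\) is affine in \((\lambda,g)\) and
\[
\operatorname{tr}A_+=\max\{W\cdot A:0\preceq W\preceq I\}.
\]
We run the ellipsoid method on \(\mathcal K\). A *cut* is a linear inequality that holds on \(\mathcal K\) and is violated by the current rational pair \((\lambda,g)\). At each pair we make three checks.

(i) Call the procedure for \(C\) with \(\varepsilon=\eta r/(2n+2)\). Either we obtain a cut, or \(g+\varepsilon I\in C\). In the latter case \(g\ge-\eta r/2\) on \(\{0,1\}^n\).

(ii) Compute a rational \(W\) with \(0\preceq W\preceq I\) and \(W\cdot(I-H(h))\ge\operatorname{tr}(I-H(h))_+-1\). If \(W\cdot(I-H(h))>p+1\), we obtain a cut. Otherwise Lemma 3.2 applies to \(H(h)\) and \(r\), and gives \(U\) and \(Z\).

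(iii) For each \(z\in Z\), compute the minimizer \(y_z\) over \(P\) of
\[
h_z(x)=h(x)+\|U^T(x-a)-z\|^2.
\]
This is a convex quadratic program, which can be solved exactly in polynomial time [14]. If \(h(y_z)<\theta-\eta r/2\) for some \(z\), we obtain a cut.

If no check yields a cut, we return \(Y=\{y_z:z\in Z\}\). To prove (3), let \(x\in P\) be binary, and choose \(z\) by Lemma 3.2(b) for \(w=x-a\). Since \(H(h_z)\succeq\frac12I\) and \(h_z\ge h\),
\[
h(x)+\eta r\ge h_z(x)\ge h_z(y_z)+\tfrac12\|x-y_z\|^2\ge\theta-\frac{\eta r}2+\tfrac12\|x-y_z\|^2.
\]
Now (3) follows from \(F(x)=h(x)+g(x)\ge h(x)-\eta r/2\).

Put \(\rho=\min\{1,\eta r\}/(10n+10)\). We declare failure when the ellipsoid containing \(\mathcal K\) has smaller volume than a Euclidean ball of radius \(\rho\). This happens after polynomially many cuts, and all pairs examined have polynomial length [9, Theorem 3.2.1]. This proves (a) and (b).

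For (c), let \((\lambda,g)\) be within distance \(\rho\) of \((\bar\lambda,\bar g+\rho I)\), with the Frobenius norm on matrices. Then \(0\preceq g-\bar g\preceq2\rho I\), so \(g\in C\). The matrices \(H(h)\) and \(H(\bar h)\) differ by at most \(3\rho\) in operator norm, and \(|h-\bar h|\le3\rho(n+1)\) on \([0,1]^n\). Hence \((\lambda,g)\in\mathcal K\). So \(\mathcal K\) contains a ball of radius \(\rho\), and the procedure cannot fail. \(\square\)

## 4. Algorithm and examples.

For a rational number \(t\), let \(X_t=\{x\in\{0,1\}^n:F(x)\le t\}\). The following algorithm receives \(F,p,s,\ell,t\) and tries to list \(X_t\).

**Algorithm 1. (Listing Algorithm):**

**Step 1:** Set \(A=\{0\}\) and \(R=n\).

**Step 2:** If \(R<1\) or \(\eta R<s\), enumerate the binary points of the balls \(P(a,R)\), \(a\in A\). Return those with \(F(x)\le t\) and stop.

**Step 3:** Run \(\mathrm{TEST}(a,R,t-s)\) for each \(a\in A\). If a call fails, stop with failure. Otherwise round every returned point to a nearest binary point, and let \(A'\) be the resulting set. Put \(r=R/256\).

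**Step 4:** Run \(\mathrm{TEST}(a,r,t+r/2)\) for each \(a\in A'\). Delete \(a\) from \(A'\) if the call does not fail.

**Step 5:** Replace \(A\) by an inclusion-maximal subset of \(A'\) with pairwise Hamming distances greater than \(100r\). If \(|A|>2^{\kappa p}\), stop with failure. Otherwise halve \(R\) and go to Step 2.

**Lemma 4.1.** *Algorithm 1 runs in time \(2^{O(p)}(n+1)^{\lfloor s/\eta\rfloor}\) times a polynomial in \(\ell\) and the length of its input. Unless it fails, it returns \(X_t\). It does not fail if \(t\le V\) and there is a normalized \((p,s)\)-certificate of size at most \(\ell\).*

**Proof.** There are at most \(1+\log_2n\) rounds, each with \(2^{O(p)}\) calls of TEST. Each ball enumerated in Step 2 has at most \((n+1)^{\lfloor s/\eta\rfloor}\) binary points. This gives the running time.

We show that the balls \(P(a,R)\), \(a\in A\), cover \(X_t\) at every visit to Step 2. This is clear at the first visit. Let \(x\in X_t\cap P(a,R)\). In Step 3 we have \(s\le\eta R\), so by (3) some returned point \(y\) satisfies
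\[
\|x-y\|^2\le2s+4\eta R\le6\eta R.
\]
If the rounded point \(a'\) differs from \(x\) in coordinate \(i\), then \(|x_i-y_i|\ge1/2\). Hence \(\|x-a'\|_1\le24\eta R\le r\).

If \(a'\) were deleted in Step 4, then (3) would give \(F(x)\ge t+r/2-2\eta r>t\). So \(a'\) survives. By maximality, \(x\) is within Hamming distance \(101r\le R/2\) of the new set \(A\). The covering is thus preserved, and any set returned equals \(X_t\).

Now suppose that the certificate exists and that \(t\le V\). Then \(\bar h\ge t-s\) on \([0,1]^n\), so Step 3 does not fail, by Lemma 3.4(c). If \(a\) survives Step 4, the same lemma shows that \(P(a,r)\) contains a point with \(\bar h<t+r/2\le V+r/2\). Also \(r=32\eta R\ge2s\). By Lemma 3.3, Step 5 does not fail. \(\square\)

We can now prove the general result.

**Theorem 4.2.** *Let \(C\) be a computable cone. There is a deterministic algorithm which, given QIP and \(p,s,\ell\), runs in time*
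\[
2^{O(p)}\,(n+1)^{\lfloor2s/\eta\rfloor}\,\mathrm{poly}(\langle F\rangle,\ell),
\]
*where the length of \(s\) is counted in \(\langle F\rangle\). It either returns the set of all optimal solutions or reports failure. It does not fail if a \((p,s)\)-certificate of size at most \(\ell\) exists. The certificate is not part of the input.*

**Proof.** We try every \(\delta'=2^j\) with integer \(|j|\le\ell\). If \((\lambda,g,\delta)\) is a certificate, one of these values satisfies \(\delta/2<\delta'\le\delta\). For this value,
\[
\operatorname{tr}(\delta'I-H(h))_+\le\operatorname{tr}(\delta I-H(h))_+\le2p\delta'.
\]
So \(F/\delta'\) has a normalized \((2p,2s)\)-certificate of size at most \(2\ell\). We apply Algorithm 1 to \(F/\delta'\) with these parameters.

The objective values at binary points lie in a known arithmetic progression with \(2^{\mathrm{poly}(\langle F\rangle,\ell)}\) terms. For the correct \(\delta'\), Lemma 4.1 shows that Algorithm 1 returns the empty set exactly when \(t\) is below the optimal value. Bisection therefore finds that value, and a final call with \(t\) equal to it returns all optimal solutions.

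Whether or not a certificate exists, a nonempty set returned by a call equals \(X_t\), so its best elements are exactly the optimal solutions. We report failure if no call returns a nonempty set. \(\square\)

**Remark 1.** Theorem 4.2 also holds when \(g=g_1+\dots+g_N\), where each \(g_j\) lies in its own computable cone and obeys the size bound. In Lemma 3.4 one keeps \(N\) matrix variables and divides \(\varepsilon\) and \(\rho\) by \(N\). The running time is then polynomial in \(N\) as well.

The next theorem removes both additional assumptions of Theorem 2.1 in favor of a spectral one.

**Theorem 4.3.** *Suppose that the Extended Global Optimality Condition holds and that \(\sigma_p(Q+2\Lambda^*)>0\) for some \(p\le n\). Then QIP has fewer than \(2^p\) optimal solutions. All of them can be computed from \(Q\) and \(c\) alone in deterministic time \(2^{O(p)}\mathrm{poly}(\langle F\rangle)\).*

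**Proof.** Run the algorithm of Theorem 4.2 with \(C=\mathcal S_{n+1}\), \(s=0\) and the size bound of Lemma 2.3. Try the parameters \(1,2,\dots\) in turn. The algorithm succeeds at the latest when the parameter is \(p\).

For the count, take \(H\) and \(\delta\) from Lemma 2.3 and put \(B=(I-H/\delta)_+\). Let \(x\) and \(y\) be optimal. The function \(L(\cdot,\lambda^*)\) equals \(V\) at both points and is at least \(V\) at their midpoint. Hence \((x-y)^TH(x-y)\le0\), and so \(\|x-y\|^2\le(x-y)^TB(x-y)\). Since \(\operatorname{tr}B<p\), Lemma 3.1 completes the proof. \(\square\)

We next show that Theorem 4.2 covers the sub-class of Theorem 2.1. Instances of that sub-class may have exponentially many optimal solutions, so ties have to be broken first.

**Theorem 4.4.** *Assume all hypotheses of Theorem 2.1, with \(C\) computable. Put*
\[
\varepsilon=4^{-q},\quad\delta=8^{-q},\quad Tx=(1-2\varepsilon)x+\varepsilon e,\quad\widetilde F(x)=F(Tx)-F(\varepsilon e)+\delta e^Tx,
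\]
*where \(q\) is a sufficiently large fixed polynomial in \(\langle F\rangle\). Then every binary minimizer of \(\widetilde F\) solves QIP. Moreover, \(\widetilde F\) has a \((1,2^{-15})\)-certificate of polynomial size, in the sense of Remark 1, for \(2n\) computable cones built from \(C\) and \(q\).*

**Proof.** The first assertion holds once \(|\widetilde F-F|\) is less than half the spacing of the values of \(F\) on \(\{0,1\}^n\).

Put \(M=Q+2\Lambda^*\) and \(g_0=L(\cdot,\lambda^*)-V\in C\). We may take \(x^*=-M^\dagger(c-\lambda^*)\), since all stationary points of \(L(\cdot,\lambda^*)\) have the same value. Then \(x^*=Mw\) with \(w=M^\dagger x^*\).

For \(u\in\{\pm\varepsilon e_1,\dots,\pm\varepsilon e_n\}\), the invertible affine map \(x\mapsto Tx+u\) sends \([0,1]^n\) into itself. Composing the members of \(C\) with this map therefore gives a computable cone.

For large \(q\) we have \(\|2\delta w\|_1\le\varepsilon\). So \(2\delta w\) is a convex combination \(\sum_u\alpha_uu\) of these vectors. By (1),
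\[
g(x):=\sum_u\alpha_ug_0(Tx+u)=g_0(Tx)+2\delta\,(x^*)^T(Tx-x^*)+\text{const}.
\]
Take \(\lambda=(1-2\varepsilon)^2\lambda^*+\delta e\). We have
\[
[Tx]_i^2-[Tx]_i=(1-2\varepsilon)^2(x_i^2-x_i)-\varepsilon(1-\varepsilon),
\]
so the Lagrangian of \(\widetilde F\) at \(\lambda\) equals \(g_0(Tx)+\delta\|x\|^2+\text{const}\). Subtracting \(g\) leaves
\[
h(x)=\delta\|x-(1-2\varepsilon)x^*\|^2+\text{const}.
\]
Thus \(H(h)=\delta I\). Finally, \(\|Tx^*+u-x^*\|\le2\varepsilon\sqrt n\), and hence
\[
\widetilde F(x^*)-\min h=g(x^*)+4\delta\varepsilon^2\|x^*\|^2\le(2\|M\|+4)\,n\,2^{-q}\delta.
\]
This is at most \(2^{-15}\delta\) for large \(q\). Since \(M\) and \(w\) have polynomial length for every binary \(x^*\), one polynomial \(q\) meets all the requirements. \(\square\)

The following examples are elementary as optimization problems. Their purpose is to separate the new conditions from the earlier ones.

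**Example 1.** Let \(A_5\) be the adjacency matrix of the 5-cycle, and let \(J_m\) be the all-ones matrix of order \(m\). The Horn matrix \(J_5-2A_5\) is copositive [11]. For \(m\ge4\), take \(n=5m\), \(c=0\) and
\[
Q=\tfrac1m(J_5-2A_5)\otimes J_m+\tfrac15I.
\]
The only optimal solution is \(x^*=0\), and the Extended Global Optimality Condition holds with \(\lambda^*=0\). The smallest eigenvalues of \(Q\) are \(6/5-\sqrt5\), twice, followed by \(1/5\) with multiplicity \(5m-5\). Thus \(\sigma_{13}(Q)=23/5-2\sqrt5>0\), and Theorem 4.3 applies with \(p=13\) for every \(m\).

The matrix \(X=(I+\frac{\sqrt5-1}2A_5)\otimes J_m\) is positive semidefinite and nonnegative, and \(Q\cdot X=m(11-5\sqrt5)<0\). So Theorem 2.1 does not apply with \(C=\mathcal S_{n+1}+\mathcal N_{n+1}\).

**Example 2.** Let \(F(x)=(e^Tx)^2-3e^Tx\) with \(n\ge3\), so that \(V=-2\). We have \(L(x,e)\ge(e^Tx)^2-4e^Tx\ge-4\) and \(H(L(\cdot,e))=J_n+I\). Hence \((e,0,1)\) is a \((1,2)\)-certificate.

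Up to symmetry, the optimal solutions are \(e_1\) and \(e_1+e_2\). The form in (1) equals \(-1/2\) at \(d=e_2-e_1/2\) in the first case, and at \(d=e_3/2-e_1\) in the second. So the Extended Global Optimality Condition fails, and Theorem 2.1 applies for no cone.

Moreover, writing \(F-V\) as a sum of squares on \(\{0,1\}^n\) requires polynomials of degree at least \(\sqrt{n/48}\) [13, Theorem 14]. Therefore no fixed level of the Lasserre hierarchy is exact on all instances with a \((1,2)\)-certificate.

## 5. Limits of the spectral condition.

The exponential dependence on \(p\) is unavoidable under the Exponential Time Hypothesis (ETH).

**Theorem 5.1.** *Under ETH, the factor \(2^{O(p)}\) in Theorem 4.3 cannot be replaced by \(2^{o(p)}\), even if only one optimal solution is wanted.*

**Proof.** By the sparsification lemma [12] and the standard linear reduction to one-in-three satisfiability, ETH excludes a \(2^{o(n)}\mathrm{poly}\) algorithm for deciding whether \(Ax=e\) has a solution in \(\{0,1\}^n\). Here \(A\) is a nonzero 0-1 matrix.

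If a solution exists, then \(F(x)=\|Ax-e\|^2-\|e\|^2\) satisfies the hypotheses of Theorem 4.3 with \(\lambda^*=0\) and \(p=n\). Running the supposed algorithm with a time limit and checking its output would decide the question. \(\square\)

We now show that the sum of the smallest eigenvalues cannot be replaced by the number of negative ones. This differs from the recognition problem of [5], because the optimality condition is promised and the task is to find \(x^*\). The use of geometric weights to force integrality goes back to Pardalos and Vavasis [19] and also appears in [5].

**Theorem 5.2.** *It is NP-hard to find an optimal solution of QIP on instances that satisfy the Extended Global Optimality Condition and for which \(Q+2\Lambda^*\) is invertible with exactly two negative eigenvalues.*

**Proof.** We use the following standard consequence of compactness.

(∗) Let \(\psi\) and \(\psi'\) be quadratic forms. Suppose that \(\psi\ge0\) on a closed cone, and that \(\psi'>0\) at every nonzero point of the cone where \(\psi=0\). Then, for all large \(t\), the form \(\psi'+t\psi\) is positive at all nonzero points of the cone.

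Let \(f(x)=\sum_{1\le|S|\le2}f_Sx^S\) be an arbitrary instance with integer coefficients and \(n\ge3\), where \(x^S=\prod_{i\in S}x_i\). After replacing \(f\) by \(2^nf+\sum_i2^{i-1}x_i\), we may assume that it has a unique binary minimizer \(x^*\).

*Variables.* Let \(\mathcal B\) be the set of functions \(\varphi:\{0,1\}^n\to\{0,1\}\) that depend on at most four coordinates. It has \(N=O(n^4)\) elements. Introduce a binary variable \(z_\varphi\) for each of them, and put \(z(x)=(\varphi(x))_\varphi\) and \(z^*=z(x^*)\).

For a quadratic function \(G(z)\), define the form
\[
[G](d)=d^TH(G)d+\sum_\varphi(1-2z^*_\varphi)\,\partial_\varphi G(z^*)\,d_\varphi^2.
\]
This is the form in (1) for the objective \(G\) at \(z^*\). It is linear in \(G\), and it equals \(G(z^*+d)-G(z^*)\) when \(z^*+d\) is binary.

Using the multilinear expansions \(\varphi=\sum_S\hat\varphi_Sx^S\), with \(x^\emptyset\) the constant function \(\mathbf 1\), put
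\[
\Pi(z)=(z_{\mathbf 1}-1)^2+\sum_\varphi\Big(z_\varphi-\sum_S\hat\varphi_Sz_{x^S}\Big)^2.
\]
This function vanishes at every \(z(x)\), and \([\Pi]\) is positive semidefinite. Its kernel \(E\) consists of the vectors \((d(\varphi))_\varphi\), where \(d\) is a linear functional on the functions of degree at most four on \(\{0,1\}^n\) with \(d(\mathbf 1)=0\).

Put \(u_i=x_i\oplus x_i^*\), where \(\oplus\) is addition modulo 2, and \(y_S=d(u^S)\). The numbers \(y_S\) with \(1\le|S|\le4\) are coordinates on \(E\).

*Building block.* For nonempty \(S,S'\) with \(|S\cup S'|\le4\), put
\[
G_{S,S'}(z)=\frac12\sum_{\alpha\in\{0,1\}^{S\cup S'}}z_{\chi_\alpha}\big(z_{\varphi\varphi'}+z_{\varphi(1-\varphi')}+z_{(1-\varphi)\varphi'}+z_{(1-\varphi)(1-\varphi')}-1\big).
\]
Here \(\chi_\alpha\) indicates that \(x\) agrees with \(\alpha\) on \(S\cup S'\), while \(\varphi=\prod_{i\in S}(x_i\oplus\alpha_i)\) and \(\varphi'=\prod_{i\in S'}(x_i\oplus\alpha_i)\). The definition does not involve \(x^*\).

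Each factor in parentheses vanishes on \(z^*+E\), which contains every \(z(x)\). Only the \(\alpha\) that agrees with \(x^*\) contributes to the gradient at \(z^*\). Writing \(y=y_{S\cup S'}\), we obtain on \(E\)
\[
[G_{S,S'}]=\tfrac12\big(y^2+(y_S-y)^2+(y_{S'}-y)^2-(y_S+y_{S'}-y)^2\big)=y_{S\cup S'}^2-y_Sy_{S'}. \tag{4}
\]

*The objective.* Let \(\nu=\sum_iu_i\) and \(\tau=\sum_i4^iu_i\). For \(j=0,1,2\), expand \(\nu\tau^j=\sum_{S\ne\emptyset}\beta_{j,S}u^S\) and put \(m_j=d(\nu\tau^j)\). The coefficients \(\beta_{j,S}\) do not depend on \(x^*\). Define
\[
\begin{aligned}
G_0&=\sum_Sf_Sz_{x^S}+\sum_{|S|\in\{3,4\}}G_{\{\min S\},\,S\setminus\{\min S\}},\\
G_1&=2\sum_{i<j}G_{\{i\},\{j\}},\\
G_2&=\sum_{S,S'}(\beta_{1,S}\beta_{1,S'}-\beta_{0,S}\beta_{2,S'})\,G_{S,S'}.
\end{aligned}
\]
Only pairs with \(|S\cup S'|\le4\) occur in \(G_2\). Since \((\nu\tau)^2=\nu\cdot\nu\tau^2\), the coefficients belonging to any fixed union \(S\cup S'\) sum to zero. By (4), on \(E\),
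\[
[G_1]=\sum_iy_i^2+2\sum_{i<j}y_{ij}^2-m_0^2,\qquad[G_2]=m_0m_2-m_1^2.
\]
The new objective, up to its constant term, is
\[
G=G_0+t_1G_1+t_2G_2+t_3\Pi.
\]
We choose \(t_1\) large, then \(t_2\) large, and then \(t_3\) large.

*The eigenvalues.* On \(E\cap\{m_0=0\}\), the form \([G_1]\) is nonnegative and vanishes only when all \(y_i\) and \(y_{ij}\) do. At such points \([G_0]=\sum_{|S|\ge3}y_S^2\). By (∗), the form \([G_0+t_1G_1]\) is positive definite on \(E\cap\{m_0=0\}\).

Extend \(m_0\) and \(m_1\) linearly to \(\mathbb R^N\). Since \([G_2]=0\) on \(E\cap\{m_0=m_1=0\}\), a second use of (∗) makes \([G]\) positive definite on \(\{m_0=m_1=0\}\).

The functionals \(m_0,m_1,m_2\) are linearly independent on \(E\), because \(\nu\tau^j\) has degree exactly \(j+1\). So \([G_2]\) is negative definite on a two-dimensional subspace of \(E\), and for large \(t_2\) so is \([G]\). Thus \([G]\) has two negative and \(N-2\) positive eigenvalues.

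*The optimality condition.* Let \(\mathcal T\) be the cone of vectors \(d\) with \((1-2z^*_\varphi)d_\varphi\ge0\) for all \(\varphi\). It contains \([0,1]^N-z^*\). Take \(0\ne d\in\mathcal T\cap E\). The functional \(d\) is nonnegative on every nonnegative function of at most four coordinates that vanishes at \(x^*\). In particular, \(0\le y_S\le y_i\) for \(i\in S\), and so \(m_0>0\).

Put \(\mathbb E\varphi=d(\nu\varphi)/m_0\). On the functions of any two coordinates, \(\mathbb E\) is the expectation of a probability distribution. Hence the numbers \(\Gamma_{ij}=\mathbb E(u_iu_j)-\mathbb Eu_i\,\mathbb Eu_j\) satisfy \(|\Gamma_{ij}|\le\Gamma_{ii}\), as for any two 0-1 random variables. Therefore
\[
\frac{[G_2](d)}{m_0^2}=\sum_{i,j}4^{i+j}\Gamma_{ij}\ge\sum_i4^i\Big(4^i-2\sum_{j<i}4^j\Big)\Gamma_{ii}\ge\frac13\sum_i16^i\,\Gamma_{ii}\ge0.
\]

Suppose that \([G_2](d)=0\). Then every \(\mathbb Eu_j\) is 0 or 1. Let \(J=\{j:\mathbb Eu_j=1\}\). For \(j\notin J\), the equation \(d(\nu u_j)=0\) gives \(y_j=0\). For \(j\in J\), the equation \(d(\nu(1-u_j))=0\) gives \(d(u_i(1-u_j))=0\) for all \(i\).

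It follows that \(J\ne\emptyset\) and that the numbers \(y_j\), \(j\in J\), have a common value \(\theta>0\). For \(i\in S\subseteq J\),
\[
0\le y_i-y_S\le\sum_{j\in S}d(u_i(1-u_j))=0.
\]
So \(y_S=\theta\) for \(S\subseteq J\), and \(y_S=0\) otherwise. This means that \(d=\theta(z(x')-z^*)\), where \(x'\) differs from \(x^*\) exactly on \(J\). Consequently
\[
[G_0+t_1G_1](d)=\theta^2\big(f(x')-f(x^*)\big)>0.
\]
Apply (∗) on \(\mathcal T\cap E\) with weight \(t_2\), and then on \(\mathcal T\) with weight \(t_3\). We find that \([G]>0\) on \(\mathcal T\setminus\{0\}\). So the Extended Global Optimality Condition holds, and \(z^*\) is the only optimal solution. It reveals \(x^*\).

*The size of the weights.* Positivity on \(\mathcal T\setminus\{0\}\) is strict copositivity after a change of signs. A symmetric matrix is strictly copositive exactly when no principal submatrix has both a nonpositive determinant and an entrywise positive adjugate [6]. Its inertia is determined by the signs of the coefficients of its characteristic polynomial.

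Both properties of \(2[G]\) thus depend only on the signs of finitely many polynomials in \((t_1,t_2,t_3)\). These have degree at most \(N\) and integer coefficients. The coefficients are bounded by a number \(\Omega\) of polynomial length, which can be computed without knowing \(x^*\).

Take \(t_j=(\Omega+2)^{(N+1)^{j-1}}\). Distinct monomials become distinct powers of \(\Omega+2\), ordered lexicographically by their exponents of \(t_3,t_2,t_1\). Each nonzero polynomial then has the sign of its leading coefficient in this order. This is also its sign when \(t_1,t_2,t_3\) are taken successively large. So these weights suffice, and the reduction takes polynomial time. \(\square\)

## 6. Concluding remarks.

Unless P = NP, the Extended Global Optimality Condition of [16] does not by itself make QIP tractable, even when the Hessian is invertible and has only two negative eigenvalues. It does so when the \(O(\log n)\) smallest eigenvalues have a positive sum. The sum is the useful quantity because it defines a convex set of multipliers and also limits the number of optimal solutions.

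The constants in Algorithm 1 are large, and we make no claim about its practical speed. Two questions remain open. The first is whether Theorem 4.3 still holds when the eigenvalue condition is satisfied only after an unknown positive diagonal scaling of the Hessian. The second concerns a fixed number of nonpositive eigenvalues. There our bound is exponential in the ratio of the largest absolute value among them to the smallest positive eigenvalue, and we do not know whether a polynomial dependence is possible.

## REFERENCES

[1] K. Allemand, K. Fukuda, T. M. Liebling and E. Steiner, *A polynomial case of unconstrained zero-one quadratic optimization*, Mathematical Programming, 91 (2001), 49–52.

[2] P. Anderson, S. B. Hopkins, A. Rajaraman and D. Steurer, *Faster MAX-CUT on bounded threshold rank graphs*, arXiv:2511.11499.

[3] B. Barak, P. Raghavendra and D. Steurer, *Rounding semidefinite programming hierarchies via global correlation*, Proceedings of FOCS, (2011), 472–481.

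[4] A. Bhardwaj, C. Chen and V. Narayanan, *Optimal cuts and optimal faces of exact Max-Cut semidefinite relaxations*, arXiv:2609.36827.

[5] Y. Chen and Y. Xia, *Standard quadratic programming is NP-hard with one negative direction*, arXiv:2612.16731.

[6] R. W. Cottle, G. J. Habetler and C. E. Lemke, *On classes of copositive matrices*, Linear Algebra and its Applications, 3 (1970), 295–310.

[7] K. Fan, *On a theorem of Weyl concerning eigenvalues of linear transformations I*, Proc. Nat. Acad. Sci. USA, 35 (1949), 652–655.

[8] S.-C. Fang, D. Y. Gao, R.-L. Sheu and S.-Y. Wu, *Canonical dual approach to solving 0-1 quadratic programming problems*, J. Industrial and Management Optimization, 4 (2008), 125–142.

[9] M. Grötschel, L. Lovász and A. Schrijver, "Geometric Algorithms and Combinatorial Optimization," Springer-Verlag, 1988.

[10] V. Guruswami and A. K. Sinop, *Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives*, Proceedings of FOCS, (2011), 482–491.

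[11] M. Hall and M. Newman, *Copositive and completely positive quadratic forms*, Proc. Cambridge Philos. Soc., 59 (1963), 329–339.

[12] R. Impagliazzo, R. Paturi and F. Zane, *Which problems have strongly exponential complexity?*, J. Computer and System Sciences, 63 (2001), 512–530.

[13] J. Kaniewski, T. Lee and R. de Wolf, *Query complexity in expectation*, arXiv:1411.7280.

[14] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Computational Mathematics and Mathematical Physics, 20 (1980), 223–228.

[15] C. Lu, S.-C. Fang, Q. Jin, Z. Wang and W. Xing, *KKT solution and conic relaxation for solving quadratically constrained quadratic programming problems*, SIAM J. Optimization, 21 (2011), 1475–1490.

[16] C. Lu, Z. Wang, W. Xing and S.-C. Fang, *Extended canonical duality and conic programming for solving 0-1 quadratic programming problems*, J. Industrial and Management Optimization, 6 (2010), 779–793.

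[17] A. M. Odlyzko, *On subspaces spanned by random selections of ±1 vectors*, J. Combinatorial Theory, Series A, 47 (1988), 124–133.

[18] V. Y. Pan and Z. Q. Chen, *The complexity of the matrix eigenproblem*, Proceedings of STOC, (1999), 507–516.

[19] P. M. Pardalos and S. A. Vavasis, *Quadratic programming with one negative eigenvalue is NP-hard*, J. Global Optimization, 1 (1991), 15–22.

[20] X. Sun, C. Liu, D. Li and J. Gao, *On duality gap in binary quadratic programming*, J. Global Optimization, 53 (2012), 255–269.

[21] S. A. Vavasis, *Approximation algorithms for indefinite quadratic programming*, Mathematical Programming, 57 (1992), 279–311.
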